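# The Balance of Power: Retaliation and Takeover in Mining Pools When Miners Migrate

Claude

*Autonomous unpublished manuscript*

## Abstract

Mining pools can attack one another by *block withholding* (BWH) and *fork after withholding* (FAW). Retaliation is known to deter these attacks between two pools of fixed size, but real miners move to pools that pay better. We study the repeated game among $n$ open pools with proportional payouts, where only *loyal* power can infiltrate and the remaining *mobile* miners migrate among these pools by replicator dynamics.

The outcome is governed by one index: a pool's share of the loyal power plus its share of the mobile power. Let $\varepsilon$ be the ratio of total loyal to total mobile power. A pool with index at least $1+2\varepsilon$ can attract all mobile miners against every joint FAW or BWH retaliation. A pool with index at most $1-\varepsilon$ can be stripped of its mobile miners. If the rivals have total loyal power $\Lambda$, a pool of size $2\sqrt\Lambda$, half of it loyal, already suffices for a takeover.

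If all indices are at most $1-2\varepsilon$, no-attack is a subgame perfect outcome for patient pools with perfect monitoring. This result requires small $\varepsilon$, and either that no pool holds more than a quarter of the loyal power, or that there are at least three pools and they can make side payments. For two pools we determine the takeover threshold exactly.

## 1 Introduction

In proof-of-work (PoW) cryptocurrencies, a single miner rarely finds a block. Miners therefore join *mining pools*, whose managers divide the block rewards according to the work submitted. The security of the system rests on no pool becoming too large.

An open pool can be infiltrated by a competitor who collects wages while withholding the blocks it finds. The main attacks of this kind are BWH [16] and FAW [10]. In a one-stage game between two pools, both attack [6, 10]. Kwon, Kim, Yi, and Kim [11] showed that repetition can help: their Adaptive Retaliation Strategies (ARS) sustain a no-attack state between two patient pools.

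Their motivation was that attacks drive miners into the winning pool and so centralize the system. Their analysis, however, holds pool sizes fixed. They consider sabotage aimed at a rival's miners only informally, and argue that it fails because those miners would join an uninvolved pool [11, §8.3]. But an attacker can hit all rivals at once, leaving no pool uninvolved. Every miner it gains then makes it harder to punish. *Our objective is to determine when retaliation can protect decentralization once miners respond to what they are paid.*

**System model:** We add migration to the repeated FAW-BWH game of [11] and allow any number of pools and any network capability. Each pool has fixed loyal power, which it may use for infiltration, and mobile miners, who imitate better-paid miners (Section 3).

**A takeover threshold:** Define the *power index* of Pool$_i$ as

$$P_i=\frac{\text{its loyal power}}{\text{all loyal power}}+\frac{\text{its mobile power}}{\text{all mobile power}},$$

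and let $\varepsilon$ be the ratio of all loyal power to all mobile power. We prove that the threshold for forcing a takeover is $P_i=1$, up to an error of $2\varepsilon$ (Theorem 4.1). A pool far below half of the network can cross it. For example, if its rivals together have 1% loyal power, a 20% pool whose power is half loyal can attract every mobile miner, however they retaliate with FAW and BWH.

**Credible retaliation:** Above the threshold, a patient pool obtains all of the pools' revenue, except about twice the total loyal power, in *every* Nash equilibrium (Theorem 4.4). Below it, no-attack is a subgame perfect outcome for patient pools with perfect monitoring (Theorem 4.5). For this we assume that $\varepsilon$ is small and that either loyal power is dispersed or there are at least three pools that can make side payments. The difficulty is that punishment itself moves miners, and can lift a punisher over the threshold.

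**Two pools:** With two pools we find the threshold exactly (Theorem 4.3). Unless they are exactly equally strong, one of them can take over. If both have mobile miners and the weaker one's exceed the total loyal power, no retaliation strategy makes no-attack without payments even a Nash equilibrium for patient pools.

## 2 Background

**Mining pools:** A miner submits *partial proofs-of-work*, which measure its effort, and occasionally a *full proof-of-work* (FPoW), which is a valid block. Under proportional payouts, the manager divides the pool's income according to effort. An *open* pool accepts anyone.

**Block withholding:** A BWH attacker mines in a victim pool and discards every FPoW. The victim's income is then divided over more work, so its members earn less.

**Fork after withholding:** An FAW attacker keeps the FPoW and releases it when a third party publishes a block. The attacker's *network capability* determines how often the released block wins the resulting fork.

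**Loyal power:** Infiltration requires power that the manager owns or trusts [6], [11, §8.2]. Other members are customers who may leave.

## 3 Model and Formulation

### 3.1 System Model

**Computational power:** The total power is 1. There are $n\ge2$ open pools. Pool$_i$ has fixed loyal power $\ell_i>0$, mobile power $m_i\ge0$, and size $\alpha_i=\ell_i+m_i$. Put $L=\sum_i\ell_i$, $M=\sum_i m_i>0$, and $A=L+M\le1$. The remaining power $h_0=1-A$ belongs to honest outsiders, who neither gain nor lose miners. We write

$$L_i=L-\ell_i,\quad M_i=M-m_i,\quad \lambda_i=\frac{\ell_i}{L},\quad s_i=\frac{m_i}{M},\quad \varepsilon=\frac LM,\quad P_i=\lambda_i+s_i .$$

Thus $L_i$ and $M_i$ are the loyal and mobile power of Pool$_i$'s rivals.

**Attacks:** Pool$_i$ infiltrates power $x_{ij}\ge0$ into each Pool$_j$ with $j\neq i$, subject to $\sum_jx_{ij}\le\ell_i$. It chooses FAW or BWH for each victim. Let $y_j=\sum_ix_{ij}$, $X=\sum_jy_j$, and $h_i=\alpha_i-\sum_jx_{ij}$. A pool that does not attack is *passive*.

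**Block generation:** We scale time so that the network finds FPoWs at rate 1. A round ends when a non-infiltrating miner finds one, which happens at rate $1-X$. Each round pays a reward of 1.

Let $w_{ijk}\ge0$ be the rate at which a block withheld by Pool$_i$ inside Pool$_j$ wins a fork against an honestly mined block of $k$, where $k=0$ denotes the outsiders. Put $W_j=\sum_{i,k}w_{ijk}$ and $O_k=\sum_{i,j}w_{ijk}$. These rates may be any functions of the sizes and actions with the following properties.

- **(F1)** $w_{ijk}=0$ if the attack is BWH or if $k\in\{i,j\}$.
- **(F2)** $\sum_kw_{ijk}\le x_{ij}$.
- **(F3)** $O_k\le Xh_k$.

(F1) is the definition of the attacks. (F2) holds because a withheld block wins at most once. (F3) holds because a fork requires an infiltrator to find the first FPoW of the round, which has probability $X$ whoever ends the round. Every network capability is therefore covered.

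**Reward:** A pool divides its blocks and its infiltration wages over all work submitted to it. Its pay per unit of work, $\rho_j$, and its revenue per round, $R_j$, satisfy

$$(\alpha_j+y_j)\rho_j=h_j+W_j-O_j+\sum_kx_{jk}\rho_k,\qquad R_j=\frac{\alpha_j\rho_j}{1-X}.\tag{1}$$

For $n=2$ these are the reward equations of [11].

**Migration:** After each stage, a mobile miner compares its pay with that of a random mobile miner. If the other earns more, it joins the other's pool with probability $\eta$ times the difference, where $\eta\in(0,1]$ is fixed. This gives the replicator dynamics commonly used for pool selection [8, 14]:

$$m_j'=m_j\bigl(1+\eta(\rho_j-\bar\rho)\bigr),\qquad \bar\rho=\sum_ks_k\rho_k.\tag{2}$$

If nobody attacks, all $\rho_j$ equal 1 and nobody moves.

### 3.2 Repeated FAW-BWH Game with Migration

The state is $m=(m_1,\dots,m_n)$. At each stage $t=0,1,\dots$, the pools choose their attacks simultaneously, earn (1), and move to the state (2). As in [11], past actions are observed. Managers earn a common commission on revenue, so we take Pool$_i$'s payoff to be

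$$\mathcal U_i=(1-\delta)\sum_{t\ge0}\delta^tR_i^t,\qquad 0<\delta<1 .$$

With fixed sizes, this is equivalent to the payoff in [11].

We also consider the game *with side payments*. Together with its attack, each manager may send other managers up to $1/(1-\delta)$ in total. Net receipts are added to its stage payoff and do not affect miners' pay.

The *status quo* is the play in which nobody ever attacks or pays. A *subgame perfect Nash equilibrium* (SPNE) is a strategy profile that is a Nash equilibrium after every history. Pool$_i$ can *force a takeover* if it has a strategy under which $m_i^t\to M$ against all strategies of the other pools.

## 4 Analysis of the Game with Migration

### 4.1 Takeover Threshold

Two strategies determine the threshold.

**Proportional sabotage:** Pool$_i$ executes BWH against every rival, with $x_{ij}=\ell_im_j/M_i$.

**Siege:** Every rival of Pool$_i$ executes BWH against it with all of its loyal power.

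When loyal power is scarce, a siege lowers the pay in Pool$_i$ by about $L_i/m_i$, and sabotage lowers the rivals' pay by about $\ell_i/M_i$. Miners flow toward the side that loses less, and

$$\ell_im_i-L_iM_i=LM(P_i-1).\tag{3}$$

The next theorem shows that no other use of FAW or BWH changes this comparison by much.

**Theorem 4.1 (Takeover threshold).** *Let $M_i>0$ in the initial state.*

*(i) Suppose that*

$$\ell_im_i>L_i(M_i+L_i+L),\tag{4}$$

*which holds whenever $P_i\ge1+2\varepsilon$. Then, whatever the other pools do, proportional sabotage gives $M_i^t\le(1-\gamma)^tM_i$, where*

$$\gamma=\eta s_i\Bigl(\frac{\ell_im_i}{M_i+L_i+L}-L_i\Bigr)>0 .$$

*(ii) Suppose that*

$$\Delta_i:=L_i(M_i-L_i)-\ell_i(m_i+L)>0,\tag{5}$$

*which holds whenever $P_i\le1-\varepsilon$. Then, whatever Pool$_i$ does, a permanent siege gives $m_i^t\le(1-\eta\Delta_i)^tm_i$.*

The proof is in Appendix A.2. Proportional sabotage depends only on the current state, so the attacker need not know who retaliates. The theorem also shows that the size needed for a takeover scales with the square root of the defenders' loyal power.

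**Corollary 4.2 (Square-root law).** *If $\ell_im_i\ge L_i$, then Pool$_i$ can force a takeover. In particular, size $\alpha_i\ge2\sqrt{L_i}$ suffices when half of it is loyal. Conversely, if $A=1$ and $\alpha_i<\sqrt{L_i(1-L_i)}-L_i$, the rivals can force $m_i^t\to0$.*

For two pools there is no error term. Define the *strength* of Pool$_i$ as $\sigma_i=\max_{0\le x\le\ell_i}x(\alpha_i-x)$. This equals $\ell_im_i$ if $\ell_i\le m_i$, and $\alpha_i^2/4$ otherwise.

**Theorem 4.3 (Two pools).** *Let $n=2$ and $m_1,m_2>0$. Pool$_1$ can force a takeover if and only if $\sigma_1>\sigma_2$. In that case it can ensure $M_1^t\le(1-\gamma)^tM_1$ with $\gamma=\eta s_1(\sigma_1-\sigma_2)$.*

Both statements are proved in Appendix A.3.

### 4.2 Equilibrium Analysis

We now ask what rational pools do on each side of the threshold.

**Theorem 4.4 (Above the threshold).** *Suppose that Pool$_i$ satisfies (4) with $M_i>0$, or is the stronger pool in Theorem 4.3. Let $\gamma$ be the corresponding rate. In every Nash equilibrium, with or without side payments,*

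$$\mathcal U_i\ge M-L_i-\frac{1-\delta}{\gamma},\qquad \sum_{j\ne i}\mathcal U_j\le2L+\frac{1-\delta}{\gamma}.$$

*If $M_i>L$ and $1-\delta<\gamma(M_i-L)$, the status quo is not a Nash equilibrium outcome.*

The proof is in Appendix A.3. With fixed sizes, patience supports cooperation. Here sufficient patience destroys it, however slowly miners move.

For the other side, let $\mu$ be the share of loyal power outside its two largest holders. Note that $\mu>0$ exactly when $n\ge3$.

**Theorem 4.5 (Below the threshold).** *Suppose that one of the following holds.*

- *(a) $\lambda_j\le1/4$ for all $j$, and $\varepsilon\le1/20$. Side payments are not needed.*
- *(b) Side payments are allowed, and $\varepsilon\le\mu/6$.*

*Then there is $\delta_0<1$, depending only on $(\ell_j)_j$, $M$, and $\eta$, with the following property. For every $\delta\in[\delta_0,1)$ and every initial state with $\max_iP_i\le1-2\varepsilon$, the status quo is the outcome of a pure-strategy SPNE.*

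The proof is in Appendices A.4–A.6. Theorem 4.1(ii) alone does not suffice, because the offender's miners may carry one of the besiegers over the threshold. That pool must then be promised almost everything.

In case (a), the pools besiege the offender and then let its largest rival win. The other pools comply because their loyal power can still be attacked after their mobile miners have left. In case (b), the offender faces one stage of siege and pays a fine, after which attacks stop. If some pool is near or above the threshold, the others pay it to remain passive.

Together, the two theorems give a sharp criterion when loyal power is scarce.

**Corollary 4.6.** *Let $n\ge3$, and fix positive shares $(s_i)$ and $(\lambda_i)$ with $\max_iP_i\ne1$. Assume that side payments are allowed or that all $\lambda_i\le1/4$. For all sufficiently small $\varepsilon$, and then all $\delta$ sufficiently close to 1, the following are equivalent:*

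1. *The status quo is an SPNE outcome.*
2. *The status quo is a Nash equilibrium outcome.*
3. *$\lambda_i+s_i<1$ for every $i$.*

Indeed, Theorem 4.5 shows that 3 implies 1, and 1 implies 2 by definition. Theorem 4.4 shows that 2 implies 3, because $M_i>L$ once $\varepsilon<1-s_i$.

## 5 Numerical Analysis

We evaluate the bounds above. Actual loyal powers are not public, so the values used here are hypothetical. Table 1 applies Corollary 4.2 with no outsiders.

| Rivals' loyal power | Can be contained below size | Can take over from size (half loyal) | Limiting size |
|---|---|---|---|
| 0.25% | 4.7% | 10% | 99.75% |
| 1% | 8.9% | 20% | 99% |
| 4% | 15.5% | 40% | 96% |

*Table 1: Pool size needed for a takeover.*

**Five pools:** The case study in [11] has pools of sizes 25%, 15%, 10%, 3.5%, and 2%. We treat all other miners as outsiders. If 4% of each pool is loyal, then $\varepsilon=1/24$, $\mu\approx0.279$, and $\max_iP_i\approx0.901$, so Theorem 4.5(b) sustains the status quo.

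Now let the largest pool keep its size but raise its loyal power from 1% to 2% of the network. The two sides of (4) become $0.0046$ and about $0.0041$. This pool can now force its size to approach 54.28%.

**Two pools:** Take only the 25% and 15% pools, each one fifth loyal. This exceeds the 14.33% infiltration ratio with which the smaller pool retaliates in [11]. Nevertheless $\sigma_1=0.01>0.0036=\sigma_2$. As $\delta\to1$, the larger pool can guarantee a payoff approaching $0.29$, against $0.25$ under the status quo.

## 6 Discussion

### 6.1 Exit, Subsidies, and Other Attacks

Our mobile miners choose only among the $n$ open pools and bear their pool's losses. Migration to solo mining, closed pools, or new pools is outside the model. So are subsidies from a manager's reserves, as under pay-per-share. These are natural defenses to examine next. As in [11], the only attacks are FAW and BWH, and a majority receives no additional powers.

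### 6.2 Limits of the Equilibrium Results

Theorem 4.5 assumes perfect monitoring, and its $\delta_0$ may be very close to 1. Its threats are severe: centralization in case (a), and a fine comparable to the present value of future commissions in case (b). Neither is carried out on the equilibrium path.

For $n\ge3$, we do not determine the exact threshold within the band $|P_i-1|<2\varepsilon$. We also leave open whether side payments can be removed when some pool holds more than a quarter of the loyal power.

## 7 Related Work

Eyal [6] introduced the BWH game and warned that attacks may drive miners out of open pools. Kwon et al. [10] introduced FAW. The repeated game of [11] is our starting point. Later work with fixed sizes studied the price of anarchy [2, 18], deterrence through deductions [3], and stronger withholding attacks [4].

Several studies include migration. Laszka et al. [12] analyzed the long-term effect of denial-of-service attacks between two pools and gave conditions for a peaceful equilibrium. Liu et al. [14] modeled pool selection by replicator dynamics, and Fujita et al. [8] studied its stable states under BWH. Li et al. [13] added migration and solo mining to the two-pool miner's dilemma. To our knowledge, these works give neither a takeover guarantee against arbitrary history-dependent retaliation nor subgame perfect no-attack equilibria among $n$ pools.

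Our equilibria use Abreu's penal codes [1], and the fine in case (b) follows an idea of Goldlücke and Kranz [9]. Dutta's folk theorem for stochastic games [5] does not apply, because it requires long-run minmax payoffs that are independent of the initial state. The ideas that shifting power undermines peace, and that three powers can balance where two cannot, come from international relations [15, 17].

## 8 Conclusion

When miners migrate among open pools and loyal power is scarce, the success of retaliation depends on each pool's share of loyal power plus its share of mobile power. If this sum is sufficiently above one, the pool can absorb all mobile miners, even from a small minority position. If it is sufficiently below one for every pool, patient pools can credibly sustain no-attack under the conditions of Theorem 4.5. In this model, public hash-rate shares alone therefore do not reveal whether decentralization is safe.

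## A Appendix

### A.1 Basic Properties of a Stage

Define the *shortfall* $u_j=1-\rho_j$ and its mean $\bar u=\sum_js_ju_j$. Equation (1) becomes

$$(\alpha_j+y_j)u_j=d_j+\sum_kx_{jk}u_k,\qquad d_j=y_j-W_j+O_j\ge0,\tag{6}$$

where $d_j\ge0$ follows from (F2). Equation (2) becomes

$$m_i'-m_i=\eta m_i(\bar u-u_i)=\eta s_i\sum_{j\ne i}m_j(u_j-u_i).\tag{7}$$

We often use $\alpha_j+y_j\le1$ and $1/(1-L)\le1+\varepsilon$.

**Lemma A.1.** *For every state and action profile:*

- *(a) Equation (6) has a unique solution, and $0\le u_j\le1$. If $u^*$ satisfies (6) with "$\ge$" in place of the first "$=$", then $u\le u^*$.*
- *(b) $\sum_j\alpha_ju_j=\sum_jd_j\le X$.*
- *(c) $\alpha_j-L\le R_j\le\alpha_j/(1-L)$ and $\sum_jR_j\le A$.*
- *(d) $\bar u\le\varepsilon$, $\ m_j'\le(1+\eta\varepsilon)m_j$, and $|s_j'-s_j|\le\varepsilon$.*

*Proof.* (a) Let $D=\mathrm{diag}(\alpha_j+y_j)$ and $x=(x_{jk})$. The nonnegative matrix $xD^{-1}$ has column sums $y_k/(\alpha_k+y_k)<1$. Hence $(D-x)^{-1}=D^{-1}\sum_{r\ge0}(xD^{-1})^r$ exists and is nonnegative. The constant terms of (1) and (6) are nonnegative, so $\rho\ge0$ and $u\ge0$. The comparison follows in the same way.

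(b) Summing (6) over the pools gives $\sum_j\alpha_ju_j=\sum_jd_j=X-O_0$.

(c) By (b), $\alpha_ju_j\le L$, which gives the lower bound. The upper bound follows from $\rho_j\le1$. By (F3), $\sum_j\alpha_j\rho_j=A-X+O_0\le A(1-X)$.

(d) By (b), $\sum_jm_ju_j\le L$. Now apply (7). ∎

### A.2 Proof of Theorem 4.1

**Part (i).** If $P_i\ge1+2\varepsilon$, then (3) gives $\ell_im_i-L_iM_i\ge2L^2>L_i(L_i+L)$, which is (4).

Let Pool$_i$ play proportional sabotage, and put $v=\sum_{j\ne i}m_ju_j/M_i$. Its attacks are BWH, so $W_j\le y_j-x_{ij}$. Hence $d_j\ge x_{ij}$ and $u_j\ge x_{ij}/(\alpha_j+y_j)$. By the Cauchy–Schwarz inequality,

$$v\ge\frac{\ell_i}{M_i^2}\sum_{j\ne i}\frac{m_j^2}{\alpha_j+y_j}\ge\frac{\ell_i}{\sum_{j\ne i}(\alpha_j+y_j)}\ge\frac{\ell_i}{M_i+L_i+L}.$$

By (F1), Pool$_i$'s honest blocks can be displaced only by blocks that a rival withholds inside another rival. By (F2),

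$$d_i\le y_i+O_i\le\sum_{k\ne i}\Bigl(x_{ki}+\sum_{j\ne i}x_{kj}\Bigr)\le L_i .$$

Equation (6) for Pool$_i$ reads $(\alpha_i+y_i)u_i=d_i+\ell_iv$. Therefore

$$(\alpha_i+y_i)(v-u_i)=(m_i+y_i)v-d_i\ge\frac{\ell_im_i}{M_i+L_i+L}-L_i>0 .$$

Since $\alpha_i+y_i\le1$, equation (7) gives $M_i'=M_i\bigl(1-\eta s_i(v-u_i)\bigr)\le(1-\gamma)M_i$. Also $M_i'>0$, because $s_i<1$. The expression for $\gamma$ increases with $m_i$, so the bound can be iterated.

**Part (ii).** By (3),

$$\Delta_i=LM(1-\varepsilon-P_i)+\ell_iL_i.\tag{8}$$

Thus $P_i\le1-\varepsilon$ implies (5), and $\Delta_i$ increases as $m_i$ falls. Part (ii) follows by iterating statement (a) of the next lemma. ∎

**Lemma A.2.** *If Pool$_i$ is besieged, then for every action of Pool$_i$:*

- *(a) $m_i'\le(1-\eta\Delta_i)m_i$ whenever $\Delta_i>0$.*
- *(b) $R_i\le\dfrac{\alpha_i^2}{(\alpha_i+L_i)(1-X)}\le(1+\varepsilon)(m_i+\lambda_i\ell_i)$.*
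- *(c) $R_i\le A-L_i^2/L$.*

*Proof.* The siege uses BWH, so $d_i\ge y_i=L_i$. Hence $u_i\ge L_i/(\alpha_i+L_i)=L_i/(m_i+L)$.

(a) By Lemma A.1(b), $\sum_{j\ne i}d_j\le X-L_i\le\ell_i$. For $j\ne i$, equation (6) gives $m_ju_j\le d_j+\ell_ju_i$. Since $\Delta_i>0$ implies $M_i>L_i$,

$$\sum_{j\ne i}m_j(u_j-u_i)\le\ell_i-(M_i-L_i)u_i\le-\frac{\Delta_i}{m_i+L}.$$

Apply (7) and $M(m_i+L)\le1$.

(b) The first inequality restates the bound on $u_i$. The function $\alpha\mapsto\alpha^2/(\alpha+y)$ has derivative at most 1, so

$$\frac{\alpha_i^2}{\alpha_i+y}\le m_i+\frac{\ell_i^2}{\ell_i+y}\qquad(y\ge0).\tag{9}$$

Taking $y=L_i$ gives the second inequality.

(c) If $\rho_i\le1-X$, then $R_i\le\alpha_i\le A-L_i$, which suffices. Otherwise (1) and (F3) give, for $j\ne i$,

$$(\alpha_j+x_{ij})\rho_j\ge(1-X)m_j+\ell_j\rho_i\ge(1-X)\alpha_j .$$

Put $\beta=A-\alpha_i\ge L_i$. By the Cauchy–Schwarz inequality,

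$$\sum_{j\ne i}R_j\ge\sum_{j\ne i}\frac{\alpha_j^2}{\alpha_j+x_{ij}}\ge\frac{\beta^2}{\beta+\ell_i}\ge\frac{L_i^2}{L}.$$

Now use $\sum_jR_j\le A$. ∎

### A.3 Proofs of Corollary 4.2 and Theorems 4.3 and 4.4

**Corollary 4.2.** A takeover is trivial if $M_i=0$, so let $M_i>0$. If $\ell_im_i\ge L_i$, then $m_i>L_i$. Hence $M_i+L_i+L\le1-m_i+L_i<1$, and (4) holds.

For the converse, $A=1$ gives $M_i=1-\alpha_i-L_i$. Using $\ell_i\le\alpha_i$, we obtain $\Delta_i\ge L_i(1-L_i)-(\alpha_i+L_i)^2>0$. ∎

**Theorem 4.3.** Write $x=x_{12}$, $y=x_{21}$, and $B_j=h_j+W_j$. By (F1), $O_1=O_2=0$. Solving (1) gives

$$\rho_1-\rho_2=\frac{B_1(\alpha_2+x-y)-B_2(\alpha_1+y-x)}{\alpha_1\alpha_2+\alpha_1x+\alpha_2y},$$

and the denominator lies in $(0,1]$.

Let Pool$_1$ execute BWH with the $x$ that attains $\sigma_1$. Then $B_2=\alpha_2-y$ and $B_1\ge\alpha_1-x$. The numerator is therefore at least

$$x(\alpha_1-x)-y(\alpha_2-y)\ge\sigma_1-\sigma_2 .$$

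If $\sigma_1\ge\sigma_2$, equation (7) gives $m_2'\le\bigl(1-\eta s_1(\sigma_1-\sigma_2)\bigr)m_2$. Each $\sigma_j$ increases with $m_j$, so this bound can be iterated. This proves the takeover when $\sigma_1>\sigma_2$. If $\sigma_1\le\sigma_2$, the same strategy lets Pool$_2$ keep $m_1$ from ever increasing. ∎

**Theorem 4.4.** Let Pool$_i$ follow its takeover strategy and pay nothing. By Lemma A.1(c), on every play its payoff at stage $t$ is at least

$$\alpha_i^t-L=M-L_i-M_i^t\ge M-L_i-(1-\gamma)^t .$$

Summing gives the bound on $\mathcal U_i$, which every Nash equilibrium must respect. Payments cancel, so $\sum_j\mathcal U_j\le A$, and the second bound follows. The status quo gives Pool$_i$ only $\alpha_i=(M-L_i)-(M_i-L)$. ∎

### A.4 Enforcing a Path

Call Pool$_i$ *weak* if $P_i\le1-\varepsilon$. Let $0<\kappa\le\eta\min_j\ell_jL_j$. By (8) and Lemma A.2(a), a besieged weak pool has $m_i'\le(1-\kappa)m_i$ and stays weak.

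From now on, a *constant* depends only on $(\ell_j)_j$, $M$, and $\eta$. For positive constants $f_i,H_i,C$, define the punishment value

$$\psi_i(m)=\begin{cases}f_i+(1-\delta)Cm_i&\text{if Pool}_i\text{ is weak at }m,\\ H_i&\text{otherwise.}\end{cases}$$

In both cases of Theorem 4.5 we will arrange that

$$R_i\le\min\{f_i+2m_i,\,H_i\}\text{ under siege},\qquad C\ge2/\kappa,\qquad f_i+(1-\delta)C\le H_i.\tag{10}$$

Then $\psi_i\le H_i$ everywhere, and every action of a besieged Pool$_i$ satisfies

$$(1-\delta)R_i+\delta\psi_i(m')\le\psi_i(m).\tag{11}$$

If Pool$_i$ is not weak, this is immediate. If it is weak, the left side is at most $f_i+(1-\delta)\bigl(2+C(1-\kappa)\bigr)m_i\le\psi_i(m)$.

A *path* is a sequence of action profiles from a given state. Let $V_j^t$ be Pool$_j$'s payoff from stage $t$ onward. The path is *enforced* if, for every $t$ and $j$,

$$V_j^t\ge(1-\delta)\pi+\delta\psi_j(m')$$

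whenever a unilateral deviation at stage $t$ gives Pool$_j$ the stage payoff $\pi$ and leads to $m'$. The following is Abreu's argument [1].

**Lemma A.3.** *Suppose that, for every $i$ and $m$, there is an enforced path $\Pi(i,m)$ from $m$ that gives Pool$_i$ exactly $\psi_i(m)$. Then every enforced path is the outcome of a pure-strategy SPNE.*

*Proof.* The pools follow the current path. After a deviation, they start $\Pi(j,m')$, where $j$ is the deviator of least index and $m'$ is the new state. By construction, no pool gains by deviating at a single history. In a game with observed actions and discounted, uniformly bounded stage payoffs, this one-deviation property is equivalent to subgame perfection [7, §4.2]. ∎

### A.5 Proof of Theorem 4.5(a)

The assumptions give $1/(1-L)\le1.05$, $\ell_i\le L_i/3$, and $L_i\ge3L/4$. Put

$$S_i=M+\ell_i,\qquad f_i=\frac{\ell_i}2,\qquad H_i=\frac{S_i}{1-0.35L_i}.$$

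Under siege, Lemma A.2(b) gives $R_i\le2m_i+0.27\ell_i$. Since $\alpha_i+L_i\le1$, it also gives

$$R_i\le S_i\frac{1-L_i}{1-X}\le\frac{S_i}{1-\ell_i/(1-L_i)}\le H_i.\tag{12}$$

Thus (10) holds for $\delta$ near 1 once we choose a constant $C\ge2/\kappa$. Fix a constant $\xi\in(0,\min_j\ell_j]$ such that, for every $k$,

$$H_k^+:=\frac{S_k-\xi}{1-0.4L_k}>H_k .$$

**Circulations.** Let $J$ be a set of pools with total loyal power $\ell(J)$, none holding more than half of it. Partition a circle into arcs of lengths $\ell_j$, $j\in J$. Let $z_{jl}$ be the length of the part of arc $j$ whose antipode lies in arc $l$. Then $z_{jj}=0$, and row $j$ and column $j$ both sum to $\ell_j$. We say that $J$ *circulates at level $c$* if $x_{jl}=cz_{jl}$ for $j,l\in J$.

**Step 1: The path $\Pi(i,m)$.** All attacks on the path are BWH, and Pool$_i$ is always passive. The path has a *winner* $k$, which after Phase 1 neither attacks nor is attacked. Let $J$ consist of all pools other than $i$ and $k$. Then $\ell(J)\ge L/2\ge2\ell_j$ for every pool $j$, so $J$ can circulate.

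*Case I: Pool$_i$ is weak at $m$.*

1. Besiege Pool$_i$ until $s_i\le1/2$, and then for three more stages. Let $k\neq i$ be a rival with the most mobile power at the end of this phase.
2. Until $M_k\le\xi$, the pools in $J$ send all their loyal power into Pool$_i$.
3. Each later stage has a parameter $p\in[0.4,0.6]$. Every pool in $J$ sends a fraction $\varphi$ of its loyal power into Pool$_i$, and $J$ circulates at level $c$, where
$$\varphi=\frac{p\,\ell_i}{(1-p)\,\ell(J)},\qquad c=0.45-\varphi p .$$
Call $p=0.6$ *harsh* and $p=0.4$ *mild*.

Phase 3 is feasible: $\varphi\le3/4$ gives $c\ge0$, and $\varphi+c=0.45+p\ell_i/\ell(J)\le0.75$.

*Case II: Pool$_i$ is not weak at $m$.* Here $k=i$.

1. Besiege Pool$_i$ for three stages.
2. Until $M_i\le\xi$, let $J$ circulate at level $0.3$.
3. At each later stage, $J$ circulates at a level $c\in[0.3,0.4]$. Call $c=0.3$ *harsh* and $c=0.4$ *mild*.

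In both cases, Phase 3 depends on a real number $\tau\ge0$. It begins with $\lfloor\tau\rfloor$ harsh stages. The next stage interpolates the parameter linearly, with weight $\tau-\lfloor\tau\rfloor$ on the harsh value. All later stages are mild.

**Step 2: Properties of the path.** The following hold for every $\tau$.

*(P1) Every $j\in J$ always has $s_j\le1/2+3\varepsilon$.*

In Case II, $s_i>3/4-4\varepsilon>1/2$ throughout Phase 1. So in both cases $m_j\le m_k$ at the end of Phase 1. Afterwards $u_k=0$, so $m_k$ does not decrease and $m_j/m_k$ does not increase. Thus $s_j\le1/2$ from then on. Lemma A.1(d) covers the last three stages of Phase 1, and before those stages $s_i>1/2$.

*(P2) Phases 1 and 2 together last at most a constant number $T$ of stages.*

For Phase 1 this follows from the geometric decay of a besieged weak pool. In Phase 2 we have $u_k=0$ and $s_k\ge1/(2n)$. In Case I, $u_i\ge\ell(J)$ and $u_j=\ell_ju_i/\alpha_j\ge\ell_j\ell(J)$ for $j\in J$. In Case II, $u_j\ge0.3\ell_j$ for $j\in J$. By (7), $M_k$ decays at a constant geometric rate.

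*(P3) In Phase 3, $R_j\ge0.55\ell_j$ for $j\in J$. In Case I, also $R_k\ge H_k^+$.*

In Case I, apply Lemma A.1(a) with $u_k^*=0$, $u_i^*=p$, and $u_j^*=0.45$ for $j\in J$. The required inequalities follow from $\alpha_l\ge\ell_l$ and the identities

$$(\ell_i+y_i)p=y_i,\qquad 0.45(1+c)=c+\varphi p+0.45c .$$

Moreover $X=0.45\ell(J)+p\ell_i\ge0.4L_k$, so $R_k=\alpha_k/(1-X)\ge H_k^+$. In Case II, use $u_i^*=0$ and $u_j^*=c$.

*(P4) In Case I, after decreasing the constant $\kappa$ if necessary, $m_i^{t+1}\le(1-\kappa)m_i^t$ at every stage. After Phase 1, any deviation leads to $m_i'\le qm_i^0$, where $q=e^{-\eta\varepsilon/2}$.*

Phase 1 is a siege. In Phase 2, $u_i$ is the largest shortfall and $u_k=0$, so $u_i-\bar u\ge s_ku_i\ge L/(4n)$. In Phase 3, $y_i\ge2\ell_i/3$ and $\alpha_i\le2\ell_i$, so $u_i\ge1/4$, while $\bar u\le1/20$. This proves the first claim.

In the last three stages of Phase 1 we have $s_i+\varepsilon\le0.55$ and $u_i=(1-\lambda_i)\varepsilon/(s_i+\varepsilon)$. Also $m_ju_j\le\ell_ju_i$ for $j\neq i$, so $\bar u\le(s_i+\varepsilon)u_i$. Hence

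$$u_i-\bar u\ge0.75\,\varepsilon\cdot\frac{0.45}{0.55}\ge\frac\varepsilon2 .$$

By Lemma A.1(d), a later deviation gives $m_i'\le(1+\eta\varepsilon)(1-\eta\varepsilon/2)^3m_i^0\le qm_i^0$.

*(P5) The revenue $R_i$ obeys the following bounds.*

| | Phase 1 | Phase 2 and harsh stages | Mild stages | Any deviation |
|---|---|---|---|---|
| Case I | $\le2m_i+0.27\ell_i$ | $\le2m_i+0.42\ell_i$ | $\ge0.6\ell_i$ | $\le2m_i+1.05\ell_i$ |
| Case II | $\le S_i$ | $\le S_i/(1-0.3L_i)$ | $\ge H_i^+$ | $\le(1+1.05L)S_i$ |

The Phase 1 bounds are Lemma A.2(b) and (12) with $X=L_i$. The deviation bounds are Lemma A.1(c). In Case I, the middle entries follow from (9) with $y\ge1.5\ell_i$ and from $u_i\le p$. In Case II, they follow from $R_i=\alpha_i/(1-cL_i)$.

Now fix $C=(2+2/\kappa)/(1-q)$. Every requirement below that $\delta$ be near 1 involves only constants.

**Step 3: The choice of $\tau$.** Under BWH, the solution of (1) is continuous in the state and the actions. Hence $V_i^0$ is continuous in $\tau$.

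In Case I, $V_i^0\ge0.6\,\delta^T\ell_i$ at $\tau=0$, and its limit as $\tau\to\infty$ is at most $0.42\ell_i+2(1-\delta)/\kappa$. In Case II, the corresponding bounds are $\delta^TH_i^+$ and $S_i/(1-0.3L_i)$. For $\delta$ near 1, $\psi_i(m)$ lies strictly between the two bounds. Choose $\tau$ with $V_i^0=\psi_i(m)$.

**Step 4: Incentives of the other pools.** Let $j\in J$. By (P1), after any deviation $P_j\le3/4+4\varepsilon\le1-\varepsilon$, so Pool$_j$ is weak. Deviating therefore yields at most $\ell_j/2+(1-\delta)(1+C)$. By (P2) and (P3), complying yields at least $0.55\,\delta^T\ell_j$.

In Case I, the winner gets at most $H_k+(1-\delta)$ by deviating and at least $\delta^TH_k^+$ by complying. All these pools comply for $\delta$ near 1.

**Step 5: Incentives of Pool$_i$.** During Phase 1, inequality (11) and induction from $V_i^0=\psi_i(m)$ give $V_i^t\ge\psi_i(m^t)$. By (11) again, no deviation is profitable there.

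Next, let $t$ be a stage after Phase 1 such that all earlier stages of Phase 3 were harsh.

In Case I, put $g_t=(V_i^t-f_i)/(1-\delta)$. Then $g_0=Cm_i^0$ and $\delta g_{r+1}=g_r+f_i-R_i^r$. Thus $g_{r+1}\ge g_r+f_i-R_i^r$ whenever the right side is nonnegative. By (P4), $\sum_r2m_i^r\le(2/\kappa)m_i^0\le Cm_i^0$, so by (P5) the right side stays nonnegative for $r<t$. Phase 1 has at least three stages, each contributing $0.23\ell_i$. Therefore

$$g_t\ge(C-2/\kappa)m_i^0+0.69\ell_i .$$

By (P4), Pool$_i$ is still weak after a deviation. On the same scale as $g_t$, the deviation is worth at most

$$R_i-f_i+Cm_i'\le(2+Cq)m_i^0+0.55\ell_i .$$

This is at most $g_t$ by the choice of $C$.

In Case II, put $g_t=(V_i^t-H_i)/(1-\delta)$, so that $g_0=0$. The same recursion gives $g_t\ge3(H_i-S_i)$. A deviation is worth at most $(1+1.05L)S_i-H_i$. This is at most $g_t$, because

$$4(H_i-S_i)\ge1.4L_iS_i\ge1.05LS_i .$$

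At every remaining stage, the whole continuation is mild. In Case I, Pool$_i$ gets at least $0.6\ell_i$ by complying and at most $\ell_i/2+(1-\delta)(1+C)$ by deviating. In Case II, the bounds are $H_i^+$ and $H_i+(1-\delta)$. It complies for $\delta$ near 1. Thus $\Pi(i,m)$ is enforced.

**Step 6: The status quo.** Pool$_j$ receives $\alpha_j\ge\ell_j$. Since $P_j\le1-2\varepsilon$, it is weak after any deviation, which therefore yields at most $\ell_j/2+(1-\delta)(1+C)$. The status quo is enforced for $\delta$ near 1, and Lemma A.3 applies. If side payments are available, making one only lowers a deviator's stage payoff, so the proof is unchanged. ∎

### A.6 Proof of Theorem 4.5(b)

Put $f_i=(1+\varepsilon)\lambda_i\ell_i$, $H_i=A-L_i^2/L$, and $C=2/\kappa$. The siege bounds in (10) are Lemma A.2(b) and (c).

For $j\ne k$ we have $\lambda_j\le1-\lambda_k-\mu\le(1-\mu)(1-\lambda_k)$. Also $(1+\varepsilon)(1-\mu)<1$. Therefore $f_j<\ell_j$, and

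$$\sum_{j\ne k}f_j\le(1+\varepsilon)(1-\mu)(1-\lambda_k)L_k<\frac{L_k^2}{L}=A-H_k .$$

So there is a constant $\zeta>0$ such that, for all $j$ and $k$,

$$f_j+\zeta\le\ell_j,\qquad H_k+\sum_{l\ne k}f_l+n\zeta\le A .$$

Assume $(1-\delta)(C+2)\le\zeta$. Then $\delta>1/2$. Since $\ell_i\le H_i$, the last condition in (10) also holds.

**The path $\Pi(i,m)$.** Any two pools satisfy $P_j+P_k\le2-\mu\le2-6\varepsilon$. Hence at most one pool has index above $1-3\varepsilon$ at $m$. Call it $k$ if it exists; it may equal $i$.

At stage 0, Pool$_i$ is besieged, stays passive, and pays a fine $F$ to some other pool. Afterwards nobody attacks, so the state is constant. If $k$ exists, each $j\ne k$ pays it $\alpha_j-f_j-\zeta\in[0,\alpha_j]$ at every later stage. Otherwise there are no further payments.

Let $\pi_j$ be Pool$_j$'s stage payoff from stage 1 onward. By the choice of $\zeta$, we have $\pi_j\ge f_j+\zeta$ for $j\neq k$, and $\pi_k\ge H_k+\zeta$.

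By Lemma A.1(d), every $j\ne k$ is weak at $m$ and at each state reached by one deviation from this path. At all these states $m'$, and for all $j$ including $k$,

$$\pi_j-\psi_j(m')\ge\zeta-(1-\delta)C\ge2(1-\delta).\tag{13}$$

Define $F$ by

$$(1-\delta)(R_i^0-F)+\delta\pi_i=\psi_i(m).$$

Since $\pi_i\le1$, inequality (13) gives $\delta\pi_i\ge\psi_i(m)$. Hence $0\le F\le1/(1-\delta)$, and the fine is feasible.

**Incentives.** At stage 0, Pool$_i$ receives no payment, so by (11) it cannot gain by deviating.

In every other situation, a pool's prescribed payment is at most its revenue, and its current receipts do not depend on its action. A deviation therefore raises its stage payoff by at most 1, which is worth at most $1-\delta$. By (13), it loses at least $2\delta(1-\delta)\ge1-\delta$ afterwards. Thus $\Pi(i,m)$ is enforced.

The same argument enforces the status quo. There $\pi_j=\alpha_j\ge f_j+\zeta$, and $P_j\le1-2\varepsilon$ ensures that a deviator is weak in the next state. Lemma A.3 completes the proof. ∎
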